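# Information Gathering with Secret Peers: Approximating the Optimal Peer-Prediction Mechanism under a Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data collector wants to buy noisy measurements of a Gaussian field from $n$ providers. Measuring is costly, there is no ground truth, and the total payment may never exceed a budget. We study the joint choice of providers and payments, taking the best of all one-round mechanisms as the benchmark. For every monotone submodular utility and every fixed noise level, our polynomial-time mechanism, SecretAudit, obtains a $1-\varepsilon$ fraction of the optimal utility with $O(\sqrt{\log n}\,\log(1/\varepsilon))$ times the budget. A constant factor suffices against mechanisms that fix each provider's stake in advance. The factor $\sqrt{\log n}$ is optimal under the planted clique hypothesis for edge densities $n^{-o(1)}$. When costs are equal and individual expected payments are small, the best ratio attainable with no extra budget is $\Theta(1/\log n)$ under the same hypothesis. Finally, mechanisms that announce the selected providers can need a polynomially larger budget.

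## 1 Introduction

Crowd sensing makes it possible to map air quality, noise or traffic without owning a sensor network. The exchange between the collector and the crowd has three steps:

- The collector invites some providers.
- Each invited provider decides whether to bear the cost of measuring, and sends a report.
- The collector pays the providers, having seen only their reports.

A provider can save her cost by inventing a report. *Peer prediction* (Miller, Resnick, and Zeckhauser 2005) deters this by scoring each report against correlated reports of other providers. It also creates a conflict: informative measurements should be diverse, while checkable measurements must be redundant.

Radanovic, Singla, Krause, and Faltings (2018) turned this conflict into an optimization problem. They fix a scoring rule, score each selected provider against her best selected peer, and maximize a submodular utility under a budget. Their problem is NP-hard to approximate within $n^{1-\varepsilon}$, and their greedy guarantees deteriorate with the number of peers and the range of the payments.

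The collector, however, is free to choose the payments too. She may combine many weakly correlated peers, hold a contest, or conceal whom she has hired. This leaves the underlying question open: *how much information can a budget buy without verification, and can a mechanism that buys it be found efficiently?*

### Overview of Our Approach

We answer this question for Gaussian fields, the standard model for sensor selection (Krause, Singh, and Guestrin 2008). There are two obstacles:

- A mechanism is a distribution over exponentially many sets and over arbitrary functions of real-valued reports.
- The peers who check a provider must themselves be checked. Searching for a small set whose members all check one another resembles searching for a dense subgraph.

We handle the first obstacle by showing that every mechanism induces a solution of one polynomial-size linear program, at a loss of $O(\sqrt{\log n})$ in the budget. We handle the second with secrecy. In each run, one provider is audited by a random panel. A panel member works because, for all she knows, she is the one being audited. The checks then have to balance only in expectation, which is a linear constraint.

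For a fixed noise level, our results are:

- A polynomial-time mechanism that nearly matches the utility of every one-round mechanism with $O(\sqrt{\log n})$ times its budget (Theorem 2).
- An $\Omega(1/\log n)$-approximation with no extra budget, for equal costs and small individual expected payments (Theorem 3).
- A reduction from planted clique that matches both bounds (Theorem 1).
- Unconditional separations: fixing stakes in advance costs a factor $\Theta(\sqrt{\log n})$ in the worst case, and announcing the selected set can cost $\Omega(n^{1/6}/\sqrt{\log n})$ (Theorem 4).

The guarantees do not depend on the number of peers or on how weak the correlations are. Proofs not given in the main text are in the appendix.

## 2 Problem Statement

### Providers and the Utility Function

Let $V$ be a set of $n\ge2$ risk-neutral providers. Provider $v$ can observe $X_v$ at cost $c_v>0$. The vector $X$ is centered Gaussian with a known covariance matrix $\Sigma$, where $\Sigma_{vv}=1$ and $\Sigma\succeq\lambda I$ for some $\lambda\in(0,1]$. The last condition holds for any Gaussian field if independent sensor noise makes up at least a $\lambda$ fraction of each reading's variance.

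The utility $f:2^V\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$, and is given by a value oracle. An example is the mutual information between $X_S$ and the field. We write $f(v\mid S)=f(S\cup\{v\})-f(S)$ and $S-v=S\setminus\{v\}$. Inputs and oracle answers are rational.

Let $\Sigma_v$ be column $v$ of $\Sigma$, and let $\|a\|^2=a\cdot\Sigma a$. For $T\subseteq V$, let $Z(T)$ be the vector $\Sigma_{TT}^{-1}X_T$ padded with zeros. Then

$$\mathbb E[a\cdot X\mid X_T]=a\cdot\Sigma Z(T),\qquad \operatorname{Var}(a\cdot Z(T))\le\frac1\lambda\sum_{u\in T}a_u^2. \tag{1}$$

For $v\notin T$, the prediction of $X_v$ from $X_T$ is $m_v(T)=\Sigma_v\cdot Z(T)$. Its standard deviation $R_v(T)<1$ is also its correlation with $X_v$. For $a$ supported on $T$ we have $\Sigma_v\cdot a=\operatorname{Cov}(m_v(T),a\cdot X)$, so

$$|\Sigma_v\cdot a|\le R_v(T)\,\|a\|. \tag{2}$$

In particular, $R_v(T)\ge|\Sigma_{uv}|$ for every $u\in T$.

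### Mechanisms and Peer-Prediction Constraints

A *mechanism with budget $B$* draws a secret seed $\sigma$, independent of $X$, from a publicly known distribution. The seed determines an invited set $S$ and functions $\tau_v:\mathbb R^S\to\mathbb R_{\ge0}$, for $v\in S$, with $\sum_v\tau_v\le1$ everywhere. Each provider learns only whether she is invited. On reports $r$, provider $v$ is paid $B\tau_v(r)$.

The mechanism is *proper* if measuring and reporting truthfully is a best response for each invited provider when the others do so. Write $x_v=\Pr[v\in S]$, and set $\tau_v=0$ when $v\notin S$. Properness implies that every invented report $r_v$ satisfies

$$c_vx_v\le B\big(\mathbb E\,\tau_v(X_S)-\mathbb E\,\tau_v(r_v,X_{S-v})\big). \tag{3}$$

Since payments are nonnegative, participation is then individually rational. By the revelation principle (Myerson 1982), this model covers every equilibrium of every one-round protocol with private messages and arbitrary report spaces, with $S$ the set of providers who measure.

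Two subclasses will be useful:

- A mechanism is *staked* if the seed fixes stakes $\omega_v$, for $v\in S$, with $\tau_v\le\omega_v$ and $\sum_v\omega_v\le1$. Dividing the budget among bounded scoring rules gives a staked mechanism.
- A mechanism is *public* if it stays proper when $S$ is announced.

### Optimization Problem

The utility of a mechanism is $\mathbb Ef(S)$. We define

$$\mathrm{OPT}(B)=\sup\{\mathbb Ef(S):\text{ the mechanism is proper and has budget }B\}.$$

Radanovic et al. consider public selection with a given scoring rule and general signals, and they bound the expected payment. We specialize the signals and optimize over all payment rules. We bound the realized payment, since otherwise the collector could promise enormous prizes on far tails, as in Mirrlees (1999).

## 3 Methodology

We first bound the incentives that an arbitrary mechanism can create. This bound gives both the hardness result and the linear relaxation on which the algorithm rests.

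### Incentives of an Arbitrary Mechanism

Fix a proper mechanism. We abbreviate $\tau_v=\tau_v(X_S)$, $w_v=\mathbb E[\tau_v\mid\sigma]$, $m_v=m_v(S-v)$ and $R_v=R_v(S-v)$. All four are zero when $v\notin S$. Call a random variable *linear* if, given $\sigma$, it is a linear function of $X$.

**Lemma 1.** *For each $v$ there are a weight $q_v\in\{\tau_v,w_v\}$ and a linear $G_v$ with $\operatorname{Var}(G_v\mid\sigma)\le1$ such that*
$$\mathbb E[q_vG_v^2]\le\mathbb E\tau_v,\qquad c_vx_v\le8B\,\mathbb E[q_vG_vm_v].$$

The proof tests the mechanism against an invented Gaussian report whose variance is slightly too large. The extra variance prevents the mechanism from gaining by rewarding only extreme reports. Note that $\sum_vq_v\le2$ always.

**Lemma 2.** *Let $\Lambda=4\ln n+8$. There are numbers $\omega_v\ge0$, determined by $\sigma$ and zero outside $S$, such that $\sum_v\omega_v\le1$, $w_v\le2\omega_v$, and every linear $H$ satisfies*
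$$\mathbb E[q_vH^2\mid\sigma]\le\Lambda\,\omega_v\operatorname{Var}(H\mid\sigma).$$
*One may take $\omega_v=(w_v+1/n)/2$ on $S$. For a staked mechanism, one may instead take the stakes and $\Lambda=1$.*

### Hardness Result

Given a bipartite graph on $V$ with a sign on each edge, let $A$ be its signed adjacency matrix and let $\rho=1/(2n)$. Its *graph instance* has
$$\Sigma=I+\rho A,\qquad \lambda=\tfrac12,\qquad c_v=1,\qquad f(S)=|S|.$$
Let $d_v$ be the degree of $v$ in the subgraph induced by $S$. Let $d_{(1)}\ge d_{(2)}\ge\cdots$ be these degrees in order, and put $\Psi(S)=\max_jd_{(j)}\ln(j+1)$, with $\Psi(\emptyset)=0$.

**Lemma 3.** *Consider a proper mechanism with budget $B$ on a graph instance.*

*(a) It satisfies $(\mathbb E|S|)^2\le2048\,\rho^2B^2\,\mathbb E\Psi(S)$.*

*(b) If it is staked, then $\mathbb E|S|\le128\,\rho^2B^2$.*

*(c) If it is public, then $\sum_{v\in S}d_v^{-1/2}\le16\rho B\sqrt\Lambda$ for every $S$ of positive probability.*

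On a dense subgraph, a contest beats bound (b). It pays only those providers about whom their peers happen to be unusually confident. Call a signed $K_{k,k}$ *balanced* if any two distinct rows, and any two distinct columns, of its sign matrix have inner product at most $k^{3/4}$ in absolute value. By Hoeffding's inequality, random signs are balanced with probability $1-o(1)$.

**Lemma 4.** *Suppose the graph contains a balanced $K_{k,k}$ and $k$ is large. Then a proper mechanism invites its $2k$ vertices, has $w_v\le k^{-1/4}$ for all $v$, and has budget $B_k=O\big(\sqrt{k/\ln k}\,/\rho\big)$.*

**Lemma 5.** *Let $0<p\le1/2$ and $h=\ln n/\ln(1/p)$. With probability $1-o(1)$, in every subgraph of $G(n,p)$, all $S$ and all $j\le|S|$ satisfy*
$$d_{(1)}+\dots+d_{(j)}\le16(j\sqrt p+h)|S|.$$
*In that case $\Psi(S)\le D|S|$ for all $S$, where $D=16\big(\sqrt p\ln(n+1)+\ln(h+2)\big)$.*

The *planted clique hypothesis at density $p$* says that no randomized polynomial-time test, given $p$, distinguishes with vanishing error between $G(n,p)$ and $G(n,p)$ with a random clique of size $3\lfloor n^{1/3}\rfloor$ added.

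For $\delta\le1\le K$, a *$(\delta,K)$-approximation* is a polynomial-time procedure that, given an instance and $B$, samples the invited set of a proper mechanism with budget $KB$ and utility at least $\delta\,\mathrm{OPT}(B)$.

**Theorem 1.** *There is an absolute constant $C$ such that a $(\delta,K)$-approximation for graph instances with*
$$\frac{\delta}{K^2}\ge C\left(\sqrt p+\frac{\ln(h+2)}{\ln n}\right)$$
*for all large $n$ refutes the hypothesis at density $p$. Consequently:*

1. *The hypothesis at all constant densities rules out $\delta/K^2=\Omega(1)$.*
2. *The hypothesis at density $2^{-\log^{0.99}n}$ rules out $\delta/K^2=\omega(\log\log n/\log n)$.*
3. *The hypothesis at all densities $n^{-o(1)}$ rules out $\delta/K^2=\omega(1/\log n)$.*

Hajek, Wu, and Xu (2015) assume hardness at all constant densities, and Applebaum, Barak, and Wigderson (2010) use the second density. The third assumption is stronger, and it is the one that gives exact tightness.

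*Proof.* Split the vertices of the input graph into two fixed halves. Keep the crossing edges and sign them at random. Run the approximation $n^3$ times on this graph instance with $B=B_k$, where $k=\lfloor n^{1/3}\rfloor$. Declare a planted clique if some sampled set has $\Psi(S)>D|S|$. By Lemma 5, false alarms have probability $o(1)$.

If a clique is planted, then with probability $1-o(1)$ the instance contains a balanced $K_{k,k}$. Lemma 4 gives $\mathbb E|S|\ge\delta k$. Lemma 3(a), with budget $KB_k$, then gives
$$\mathbb E\Psi(S)\ge\Omega\!\left(\frac{\delta\ln n}{K^2}\right)\mathbb E|S|\ge2D\,\mathbb E|S|$$
if $C$ is large enough. Hence $\mathbb E[\Psi(S)-D|S|]\ge D\delta k\ge1$ for large $n$. Since $\Psi\le n^2$, each sample succeeds with probability at least $n^{-2}$, and the test succeeds with probability $1-o(1)$.

For the first consequence, take $p$ to be a small constant. For the second, note that $\ln(h+2)=O(\log\log n)$. For the third, take $p=n^{-1/h}$ with $h=\min\{\delta\ln n/K^2,\sqrt{\ln n}\}$, which tends to infinity. ∎

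### Structural Properties of Audits

A fixed panel $T$ can give $v$ an incentive proportional to $R_v(T)$.

**Lemma 6.** *For $v\notin T$ there is an explicit score $\mathrm{sc}_{v,T}(r_v,r_T)\in[0,1]$ with the following properties when $r_T=X_T$. After measuring, truthful reporting maximizes the expected score, uniquely if $R_v(T)>0$. Every invented report lowers the expected score by at least $R_v(T)/7$.*

To describe random panels by linear constraints, we use a polyhedral norm $N$ with
$$\|\beta\|\le N(\beta)\le4\|\beta\|.$$
It is constructed as follows. Factor $\Sigma=L\Delta L^\top$ over the rationals with $\Delta$ diagonal, and round the diagonal entries of $\Delta^{1/2}$ up to powers of two to get $\tilde\Delta$. Put $N(\beta)=2\,\mathbb E_\xi|\xi\cdot\tilde\Delta L^\top\beta|$, where $\xi$ ranges over a polynomial-size family of 4-wise independent sign vectors (Alon, Babai, and Itai 1986). The bounds follow from the fourth moment inequality $|a|_2/\sqrt3\le\mathbb E|\xi\cdot a|\le|a|_2$ (Berger 1997).

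Let $\Gamma=\{j/n:j\in\mathbb Z,\ |j|\le n\}$. An *audit plan* for $v$ consists of numbers $y\ge0$ and $z_{ug}\ge0$, for $u\ne v$ and $g\in\Gamma$. With $\ell_u=\sum_gz_{ug}$, $\beta_u=\sum_gg\,z_{ug}$ and $\beta_v=0$, they must satisfy

$$\ell_u\le y\ \text{ for all }u,\qquad\sum_{u,g}g^2z_{ug}\le y,\qquad N(\beta)\le y. \tag{4}$$

Here $y$ is the probability that $v$ is audited, and $z_{ug}$ is the probability that she is audited with $u$ on the panel at weight $g$. The *yield* of the plan is $\Sigma_v\cdot\beta$. Plans can be added and scaled.

**Lemma 7.** *Given a plan with $y>0$, put each $u$ in $T$ independently with probability $\ell_u/y$. Then $y\,\mathbb ER_v(T)\ge\Sigma_v\cdot\beta/34$.*

### Relaxed Optimization Problem

A solution of $\mathrm{LP}(B_0)$ is a vector $x\in[0,1]^V$ together with a plan $(y_v,z_v)$ for each $v$, such that

$$\sum_vy_v\le1,\qquad y_u+\sum_{v\ne u}\ell_{vu}\le x_u\ \ \forall u,\qquad c_vx_v\le B_0\,\Sigma_v\cdot\beta_v\ \ \forall v. \tag{5}$$

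The first constraint allows one audit per run. The second bounds the *load* of $u$, which is the probability that she takes part in an audit in either role. The third says that the audits of $v$ pay for all of her work. The program has polynomial size and always has the zero solution.

The next lemma is the main technical step.

**Lemma 8.** *For every proper mechanism with budget $B$, the program $\mathrm{LP}(300\sqrt\Lambda\,B/\lambda)$ has a solution with $x_v=\Pr[v\in S]$ and $y_v=\mathbb E\omega_v/3$. Here $\omega_v$ and $\Lambda$ are as in Lemma 2.*

## 4 Algorithm

SecretAudit selects an informative set by a randomized greedy rule and adds one audit. All of its random choices belong to the secret seed.

> **Algorithm 1: SecretAudit$(B_0,t)$**, for an integer $t\ge1$.
>
> 1. Set $W=\emptyset$.
> 2. For $i=1,\dots,tn$:
>    - Find a solution $(x^i,y^i,z^i)$ of $\mathrm{LP}(B_0)$ maximizing $\sum_vx_vf(v\mid W)$.
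>    - Add at most one provider to $W$, choosing $v$ with probability $x^i_v/n$.
> 3. Draw $i$ uniformly from $\{1,\dots,tn\}$. Choose at most one auditee $J$, with $\Pr[J=v]=y^i_v$. If none is chosen, invite $W$ and pay nothing.
> 4. Put each $u\ne J$ in the panel $T$ independently with probability $\ell^i_{Ju}/y^i_J$.
> 5. Send identical invitations to $W\cup\{J\}\cup T$. Pay $240(t+1)B_0\,\mathrm{sc}_{J,T}(r_J,r_T)$ to $J$ and nothing to the others.

### Analysis

**Lemma 9.** *SecretAudit is proper with strict incentives, is staked, and has budget $240(t+1)B_0$. Let $S^*$ be a random set and $a\in(0,1]$. If $\mathrm{LP}(B_0)$ has a solution with $x_v\ge a\Pr[v\in S^*]$ for all $v$, then the utility of SecretAudit is at least $(1-e^{-at})\,\mathbb Ef(S^*)$.*

*Proof.* The whole budget is staked on $J$. Let $\bar x_v$ be the expectation of $x^i_v$ over the run and the uniform index $i$. Then $\Pr[v\in W]\le t\bar x_v$, and the load constraint gives $\Pr[v\in\{J\}\cup T]\le\bar x_v$. By inventing her report, $v$ therefore saves at most $(t+1)c_v\bar x_v$ in expectation.

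By Lemmas 6 and 7 and the last constraint of (5), she loses at least
$$\frac{240(t+1)B_0}{7\cdot34}\,\mathbb E[\Sigma_v\cdot\beta^i_v]\ge\frac{240}{238}(t+1)c_v\bar x_v.$$
If she is ever invited, then $\bar x_v>0$ and the loss exceeds the saving. In that case she is also audited, with positive probability, by a panel with $R_v(T)>0$. By Lemma 6, truthful reporting is then uniquely optimal after measuring.

Let $F^*=\mathbb Ef(S^*)$. Submodularity and monotonicity give
$$\sum_v\Pr[v\in S^*]\,f(v\mid W)\ge F^*-f(W).$$
Each iteration thus gains at least $(a/n)(F^*-f(W))$ in conditional expectation. After $tn$ iterations, $F^*-\mathbb Ef(W)\le(1-a/n)^{tn}F^*\le e^{-at}F^*$. The invited set contains $W$. ∎

**Theorem 2.** *For every instance, budget $B$ and integer $t\ge1$, one can sample, in time polynomial in the input size and $t$, a proper staked mechanism with*
$$\text{utility}\ \ge(1-e^{-t})\,\mathrm{OPT}(B),\qquad\text{budget}\ =O\!\left(\frac{t\sqrt{\log n}}{\lambda}\right)B.$$
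*If the benchmark is restricted to staked mechanisms, budget $O(t/\lambda)B$ suffices. If $f$ is additive, the full benchmark utility is attained with the budget for $t=1$.*

*Proof.* Take $B_0=\lceil300\sqrt\Lambda/\lambda\rceil B$. By Lemma 8, Lemma 9 applies with $a=1$ to the invited set of every benchmark mechanism. For staked benchmarks, $\Lambda=1$.

If $f$ is additive, solve the program once with objective $\sum_vx_vf(\{v\})$. Put each $v$ in $W$ with probability $x_v$, and use the same solution for the audit. The incentive calculation is unchanged, with $t=1$. ∎

Under the third assumption of Theorem 1, the factor $\sqrt{\log n}$ cannot be replaced by $o(\sqrt{\log n})$, even if only a constant fraction of the utility is required.

### Staying within the Original Budget

When costs are equal and no provider is audited too often, we can save budget by thinning the panels.

**Lemma 10.** *Suppose all costs are equal, and let $M\ge1$ be an integer. If a solution of $\mathrm{LP}(B_0)$ has $y_v\le x_v/(2M^2)$ for all $v$, then $\mathrm{LP}(8B_0/M)$ has a solution with $x'\ge x/(3M^2)$.*

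**Theorem 3.** *For each fixed $\lambda$ there is $\gamma>0$ such that the following holds for equal costs and all large $n$. SecretAudit$(B/480,1)$ has budget $B$, and it obtains*

- *an $\Omega(1/\log n)$ fraction of the utility of every proper mechanism with budget $B$ in which always $w_v\le\gamma/\ln n$;*
- *an $\Omega(1)$ fraction of the utility of every proper staked mechanism with budget $B$ and stakes at most $\gamma$.*

*Proof.* Let $M=\lceil8\cdot480\cdot300\sqrt\Lambda/\lambda\rceil$, with $\Lambda=1$ in the second case. The solution from Lemma 8 has $y_v\le x_v(\gamma/\ln n+1/n)/6$ in the first case and $y_v\le\gamma x_v/3$ in the second. For small $\gamma$ and large $n$, both bounds are at most $x_v/(2M^2)$. Lemma 10 gives a solution of $\mathrm{LP}(B/480)$ to which Lemma 9 applies with $a=1/(3M^2)$. ∎

The reduction in Theorem 1 has equal costs and compares only with the contest of Lemma 4, where $w_v=n^{-\Omega(1)}$. So the ratio $1/\log n$ is also optimal under the third assumption.

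## 5 Comparison with Simpler Mechanisms

The losses caused by fixed stakes and by public selection can be bounded without complexity assumptions.

**Theorem 4.** *Fix $\delta\in(0,1]$. For each large even $n$:*

*(a) There are a graph instance and a budget $B$ such that every proper staked mechanism with utility at least $\delta\,\mathrm{OPT}(B)$ has budget $\Omega(\sqrt{\log n})B$.*

*(b) There are a graph instance and a proper staked mechanism with budget $B$ such that every public mechanism with at least a $\delta$ fraction of its utility has budget $\Omega(n^{1/6}/\sqrt{\log n})B$.*

*Proof.* (a) Take a balanced $K_{k,k}$ with $k=n/2$, and $B=B_k$. By Lemma 4, $\mathrm{OPT}(B)=n$. By Lemma 3(b), a staked mechanism needs budget $\Omega(\sqrt n/\rho)$ to reach utility $\delta n$.

(b) Let $d=n^{1/3}$ and $p=d^{-2}$. Keep the edges of $G(n,p)$ between two fixed halves, with any signs. With high probability all degrees lie in $[d/4,d]$, and Lemma 5 holds with $h=3/2$.

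Choose $J$ uniformly, invite $J$ and her neighbors $T$, and stake the whole budget on $\mathrm{sc}_{J,T}$. The neighbors' signals are independent, so $R_J(T)\ge\rho\sqrt d/2$. Each provider is invited with probability at most $2d/n$ and audited with probability $1/n$. By Lemma 6, the mechanism is proper with $B=28\sqrt d/\rho$. Its utility is at least $d/4$.

A competing public mechanism must use some set $S$ of size $s\ge\delta d/4$. By Lemma 5, the average degree in $S$ is at most $16(s/d+3/2)=O(s/d)$. Convexity gives $\sum_{v\in S}d_v^{-1/2}=\Omega(\sqrt{sd})=\Omega(d)$. By Lemma 3(c), its budget is $\Omega(d/(\rho\sqrt{\log n}))$. ∎

Since SecretAudit is staked, Theorem 2 shows that part (a) is tight.

## 6 Related Work

**Information elicitation.** The closest work is that of Radanovic et al. (2018), who introduced provider selection under peer-prediction and budget constraints. Jurca and Faltings (2006) minimize peer-prediction payments by linear programming. Cai, Daskalakis, and Papadimitriou (2015) score providers against estimates built from other providers' data, without a hard budget. Chen, Shen, and Zheng (2020) give budget-feasible truthful payments for data, and Zhang and Schoenebeck (2023) use tournaments to elicit effort under limited liability. Cacciamani, Castiglioni, and Gatti (2023) compute optimal mechanisms with private recommendations for a constant number of agents with finite signals, where payments may depend on the true state. We know of no earlier approximation to the optimal mechanism without verification when the providers must be selected from a large population. The sign score in Lemma 6 follows the V-shaped rules of Li, Hartline, Shan, and Wu (2022).

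**Contracts and secret monitoring.** Using secret recommendations to discipline monitors is an idea of Rahman and Obara (2010) and Rahman (2012). Ichihashi, Li, and Zou (2026) study confidential random assignment in hierarchies of peer monitors. Dughmi and Xu (2017) separate private from public signaling in persuasion, a contrast similar to Theorem 4(b). Dütting, Ezra, Feldman, and Kesselheim (2023) approximate multi-agent contracts when the outcome is observable.

**Submodular function maximization.** Borradaile, Heeringa, and Wilfong (2012) study knapsack problems in which each selected item needs a selected neighbor. Step 2 of our algorithm adapts continuous greedy (Calinescu, Chekuri, Pál, and Vondrák 2011) and random greedy (Buchbinder, Feldman, Naor, and Schwartz 2014). Our contribution there is the relaxation over which it runs. Lemma 2 is a standard Gaussian tail estimate, and the splitting argument in Lemma 7 is in the style of Hoffmann-Jørgensen (1974).

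## 7 Conclusion

For Gaussian fields with a fixed noise level, one linear program describes what can be elicited without verification, up to a factor $O(\sqrt{\log n})$ in the budget. Its solutions can be implemented with a single secret audit, and the factor is optimal under the sparse planted clique hypothesis.

The mechanism relies on commitment, secrecy and risk neutrality. As usual in peer prediction, truthful effort need not be the only equilibrium. We have not optimized the constants. It remains open to compete with mechanisms that recruit sequentially after reading earlier reports, and to derive the tight lower bound from planted clique at density $1/2$ alone.

## Appendix

We use the following tail bound. If $H$ is centered Gaussian with variance $\nu>0$, then integrating $\Pr[H^2>s]\le2e^{-s/(2\nu)}$ gives

$$\mathbb E(H^2-s)_+\le4\nu e^{-s/(2\nu)}\qquad(s\ge0). \tag{6}$$

### Proof of Lemma 1

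If $x_v=0$, take $G_v=0$. Otherwise drop the index from $\tau_v,w_v,m_v,R_v$, and put $\eta=c_vx_v/(B\,\mathbb E\tau)$. By (3), $0<\eta\le1$.

Let $v$ invent a report with the density $\psi$ of $\mathcal N(0,1+\eta)$. Given a seed with $v\in S$ and given $X_{S-v}$, her true signal has the density $\varphi$ of $\mathcal N(m,1-R^2)$. A change of measure in (3) gives
$$\eta\,\mathbb E\tau\le\mathbb E\left[\tau\left(1-\frac{\psi(X_v)}{\varphi(X_v)}\right)\right].$$
Let $E$ be the event that $v\in S$ and $R^2\le1/2$, which is determined by $\sigma$. If $v\in S$ and $E$ fails, the inner bracket is at most $1\le2R^2$. On $E$ it is at most
$$\ln\frac{\varphi(X_v)}{\psi(X_v)}=\frac12\ln\frac{1+\eta}{1-R^2}-\frac{(X_v-m)^2}{2(1-R^2)}+\frac{X_v^2}{2(1+\eta)}\le\frac\eta2+R^2+X_vm-\frac\eta4X_v^2.$$
With $Q=\mathbb E[\tau1_EX_v^2]$, we obtain
$$\frac\eta2\,\mathbb E\tau+\frac\eta4Q\le2\,\mathbb E[\tau R^2]+\mathbb E[\tau1_EX_vm].$$

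If $\mathbb E[\tau R^2]\ge\eta\,\mathbb E\tau/8$, take $q_v=w$ and $G_v=m$. Both expectations in the lemma then equal $\mathbb E[\tau R^2]$, which lies between $c_vx_v/(8B)$ and $\mathbb E\tau$.

Otherwise $\mathbb E[\tau1_EX_vm]\ge\eta(\mathbb E\tau+Q)/4$. Take $q_v=\tau$ and $G_v=s1_EX_v$, where $s=\sqrt{\mathbb E\tau/(\mathbb E\tau+Q)}\le1$. Then $\mathbb E[\tau G_v^2]=s^2Q\le\mathbb E\tau$, and
$$\mathbb E[\tau G_vm]\ge\frac\eta4\sqrt{\mathbb E\tau\,(\mathbb E\tau+Q)}\ge\frac{c_vx_v}{4B}.\qquad∎$$

### Proof of Lemma 2

For a staked mechanism, $q_v\le\omega_v$ pointwise, and the claim follows.

In general, take $\omega_v=(w_v+1/n)/2$ on $S$. These numbers sum to at most one. If $q_v=w_v$, use $w_v\le2\omega_v$. If $q_v=\tau_v$, fix $\sigma$ and scale $H$ to have variance one. Since $\tau_v\le1$, bound (6) with $s=2\ln n$ gives
$$\mathbb E[\tau_vH^2\mid\sigma]\le2w_v\ln n+4/n\le\Lambda\omega_v.\qquad∎$$

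### Proof of Lemma 3

By (1), $R_v^2\le2\rho^2d_v$. Lemma 1 and Cauchy–Schwarz give

$$x_v\le8B\sqrt{\mathbb E\tau_v\cdot\mathbb E[q_vm_v^2]},\qquad\text{and hence}\qquad(\mathbb E|S|)^2\le64B^2\sum_v\mathbb E[q_vm_v^2]. \tag{7}$$

(a) Fix $\sigma$ and let $s=2\rho^2\Psi(S)$. The prediction for the vertex of $j$th largest degree has variance at most $s/\ln(j+1)$. By (6),
$$\mathbb E\big[\max_vm_v^2\mid\sigma\big]\le6s+\sum_{j\ge1}\frac{4s}{(j+1)^3\ln2}\le8s.$$
Since $\sum_vq_v\le2$, the last sum in (7) is at most $32\rho^2\,\mathbb E\Psi(S)$.

(b) By Lemma 2 with $\Lambda=1$, that sum is at most $\mathbb E\sum_v\omega_vR_v^2\le2\rho^2\,\mathbb E|S|$.

(c) Conditioning on $S$ gives a proper mechanism with $x_v=1$ on $S$. For this mechanism, Lemma 2 and the first inequality in (7) give $1\le16\rho B\sqrt{\Lambda d_v}\;\mathbb E\omega_v$. Divide by $\sqrt{d_v}$ and sum over $v\in S$. ∎

### Proof of Lemma 4

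Let $K_1,K_2$ be the sides of the biclique. Signals on one side are independent. So for $v\in K_1$,
$$\mu_v:=\mathbb E[X_v\mid X_{K_2}]=\rho\sum_{u\in K_2}A_{vu}X_u,\qquad\operatorname{Var}\mu_v=\rho^2k.$$
Let $\epsilon=k^{-1/4}$, and choose $\theta=\Theta(\sqrt{\ln k})$ with $\Pr[|\mathcal N(0,1)|>\theta]=\epsilon$. Call $v$ a *finalist* if $|\mu_v|>\theta\rho\sqrt k$, and let $F$ be the number of finalists in $K_1$. The mechanism computes these quantities from the reports of $K_2$. A finalist receives the share $1/(2F)$ if her report has the sign of $\mu_v$, and all other members of $K_1$ receive nothing. Treat $K_2$ symmetrically. The shares sum to at most one, and $w_v\le\epsilon$.

The weight $1\{v\text{ is a finalist}\}/(2F)$ does not depend on $v$'s report and is an even function of $X_{K_2}$. An invented report therefore earns at most half of the expected weight. For $x>0$, the joint density of $(X_v,X_{K_2})$ is larger at $(x,\xi)$ than at $(x,-\xi)$ whenever $\mu_v(\xi)>0$. The case $x<0$ is symmetric, so truthful reporting is optimal after measuring.

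Given $X_{K_2}$, a truthful finalist has the right sign with probability at least
$$\Phi(\theta\rho\sqrt k)\ge\tfrac12+\tfrac13\theta\rho\sqrt k,$$
where $\Phi$ is the normal distribution function and we used $\theta\rho\sqrt k\le1$.

Gebelein's (1941) inequality states that functions of two jointly Gaussian variables with correlation $r$ have correlation at most $|r|$. By balance, distinct $\mu_u,\mu_v$ have correlation at most $\epsilon$ in absolute value. Given that $v$ is a finalist, each other $u\in K_1$ is thus a finalist with probability at most $2\epsilon$, and the mean of $F$ is at most $3k\epsilon$. By Jensen's inequality, the expected weight is at least $\epsilon/(6k\epsilon)=1/(6k)$.

Measuring therefore gains at least $B\theta\rho\sqrt k/(18k)$. This is at least $1$ when $B\ge18\sqrt k/(\theta\rho)$. ∎

### Proof of Lemma 5

Fix nonempty sets $U\subseteq S$, with $|U|=j$ and $|S|=s$. The number of edges inside $S$ that touch $U$ is binomial with mean at most $pjs$. Put $b=e\sqrt p\,js+8hs$. By the Chernoff bound, this number reaches $b$ with probability at most
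$$(epjs/b)^b\le p^{b/2}\le n^{-4s}.$$
There are at most $n^{2s}$ pairs $(U,S)$ with $|S|=s$. So with probability $1-O(n^{-2})$, every such $U$ has degree sum at most $2b\le16(j\sqrt p+h)s$. Deleting edges preserves this.

For $j\le h+1$, we have $d_{(j)}\ln(j+1)\le s\ln(h+2)$. For $j>h+1$, use $d_{(j)}\le16(\sqrt p+h/j)s$ and the fact that $\ln(j+1)/j$ decreases. Both cases give $d_{(j)}\ln(j+1)\le Ds$. ∎

### Proof of Lemma 6

Let $R=R_v(T)$. If $R=0$, use the zero score. Otherwise let $m$ be the prediction computed from $r_T$, and let
$$\chi(r)=\Pr[m_v(T)>0\mid X_v=r]=\Phi\big(Rr/\sqrt{1-R^2}\big).$$
Define
$$\mathrm{sc}_{v,T}=\tfrac12\,1\{r_vm>0\}+\tfrac12\Big(1-\big(1\{m>0\}-\chi(r_v)\big)^2\Big).$$
The second term is a Brier score and $\chi$ is strictly increasing. So truthful reporting uniquely maximizes its conditional expectation, and an invented report cannot improve it.

Truthful reporting also maximizes the first term, since $\chi(r)-1/2$ has the sign of $r$. The signs of $X_v$ and $m$ agree with probability $1/2+\arcsin(R)/\pi$. An invented report agrees with probability at most $1/2$. The loss is thus at least $R/(2\pi)\ge R/7$. ∎

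### Proof of Lemma 7

Independently for each $u$, put $u$ in $T$ with weight $g_u=g$ with probability $z_{ug}/y$. Set $g_u=0$ outside $T$, and call the resulting vector $\mathbf g$. By (4),
$$\mathbb E\mathbf g=\beta/y,\qquad\sum_u\mathbb Eg_u^2\le1,\qquad\mathbb E\|\mathbf g\|^2=\|\mathbb E\mathbf g\|^2+\sum_u\operatorname{Var}g_u\le2.$$
Let $r=\mathbb ER_v(T)$. If $r=0$, then (2) shows that the yield is zero. Assume $r>0$, and call $u\ne v$ *heavy* if $|\Sigma_{uv}|>8r$.

With probability at least $7/8$ we have $R_v(T)\le8r$, and then $T$ has no heavy member. By independence, a heavy $u$ is the only heavy member of $T$ with probability at least $\frac78\Pr[u\in T]$. These events are disjoint, so
$$r\ge\frac78\sum_{u\text{ heavy}}|\Sigma_{uv}|\Pr[u\in T].$$
Since $|g_u|\le1$, heavy providers contribute at most $8r/7$ to $\Sigma_v\cdot\mathbb E\mathbf g$.

The sum $U=\sum_{u\text{ not heavy}}\Sigma_{uv}g_u$ has variance at most $(8r)^2$. The three events
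$$R_v(T)\le8r,\qquad|U-\mathbb EU|\le16r,\qquad\|\mathbf g\|\le2$$
fail with probabilities at most $1/8$, $1/4$ and $1/2$. Some outcome therefore satisfies all three. There, (2) gives $U=\Sigma_v\cdot\mathbf g\le16r$, so $\mathbb EU\le32r$. Altogether $\Sigma_v\cdot\beta/y\le32r+8r/7\le34r$. ∎

### Proof of Lemma 8

Let $\kappa=\sqrt{8\Lambda}/\lambda$. For each $v$ and each $u\ne v$, define
$$Y_v=\mathbb E\omega_v,\qquad b_v=\mathbb E[q_vG_vZ(S-v)],$$
$$L^0_{vu}=\mathbb E[\omega_v1\{u\in S\}],\qquad L_{vu}=L^0_{vu}+\frac{\lambda^2}8\,\mathbb E[q_vZ_u(S-v)^2].$$
The vector $b_v$ vanishes at coordinate $v$. Also $\sum_vY_v\le1$, $Y_v\le x_v$ and $L^0_{vu}\le\min\{Y_v,L_{vu}\}$. Lemma 1 gives

$$c_vx_v\le8B\,\Sigma_v\cdot b_v. \tag{8}$$

**Step 1: bounds on $b_v$.** By Lemmas 1 and 2, $\mathbb E[q_vG_v^2]\le2Y_v$. Cauchy–Schwarz and Lemma 2 then give, for every linear $H$,

$$\big(\mathbb E[q_vG_vH]\big)^2\le2\Lambda Y_v\,\mathbb E[\omega_v\operatorname{Var}(H\mid\sigma)]. \tag{9}$$

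First take $H=b_v\cdot\Sigma Z(S-v)$. By (1), this is a conditional expectation of $b_v\cdot X$, so its variance is at most $\|b_v\|^2$. Moreover $\mathbb E[q_vG_vH]=\|b_v\|^2$. Hence

$$\|b_v\|\le\sqrt{2\Lambda}\,Y_v\le\kappa Y_v/2. \tag{10}$$

Next, $Z_u(S-v)$ vanishes unless $u\in S$. Cauchy–Schwarz, and Lemma 2 applied to $G_v$, give

$$b_{vu}^2\le\mathbb E[q_vG_v^21\{u\in S\}]\;\mathbb E[q_vZ_u(S-v)^2]\le\kappa^2L^0_{vu}L_{vu}. \tag{11}$$

In particular $b_{vu}=0$ when $L^0_{vu}=0$. We read $0/0$ as $0$ below.

Finally take $H=a\cdot Z(S-v)$ with $a_u=b_{vu}/L^0_{vu}$, and put $Q=\sum_ub_{vu}^2/L^0_{vu}$. Then $\mathbb E[q_vG_vH]=Q$, and (1) gives $\mathbb E[\omega_v\operatorname{Var}(H\mid\sigma)]\le Q/\lambda$. By (9),

$$\sum_u\frac{b_{vu}^2}{L^0_{vu}}\le\frac{2\Lambda Y_v}\lambda\le\frac{\kappa^2Y_v}4. \tag{12}$$

Since $L^0_{vu}\le\min\{Y_v,L_{vu}\}$, inequalities (11) and (12) imply

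$$|b_{vu}|\le\kappa\min\{Y_v,L_{vu}\}. \tag{13}$$

**Step 2: the total load on a provider.** Fix a seed with $u\in S$, and let $P=\Sigma_{SS}^{-1}$, the covariance of $Z(S)$ on $S$. The block inverse formula gives, for $v\in S-u$,
$$Z_u(S-v)=Z_u(S)-\frac{P_{uv}}{P_{vv}}Z_v(S).$$
We have $P\preceq I/\lambda$ and $P_{vv}\ge1/\Sigma_{vv}=1$. Therefore
$$\mathbb E\Big[\max_{v\in S-u}Z_u(S-v)^2\,\Big|\,\sigma\Big]\le2P_{uu}+2\sum_v\frac{P_{uv}^2}{P_{vv}}\le\frac2\lambda+2(P^2)_{uu}\le\frac4{\lambda^2}.$$
Using $\sum_v\omega_v\le1$ and $\sum_vq_v\le2$, we conclude that

$$\sum_{v\ne u}L_{vu}\le x_u+\frac{\lambda^2}8\cdot2\cdot\frac4{\lambda^2}\,x_u=2x_u. \tag{14}$$

**Step 3: the plans.** Set
$$y_v=\frac{Y_v}3,\qquad\ell_{vu}=\frac{\min\{Y_v,L_{vu}\}}3,\qquad\beta_v=\frac{b_v}{12\kappa}.$$
Then $L^0_{vu}/3\le\ell_{vu}\le y_v$. Inequalities (10), (12) and (13) give, respectively,
$$N(\beta_v)\le y_v/2,\qquad\sum_u\beta_{vu}^2/\ell_{vu}\le y_v/64,\qquad|\beta_{vu}|\le\ell_{vu}.$$
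Define $z_{vug}$ by splitting the mass $\ell_{vu}$ between the points of $\Gamma$ adjacent to $\beta_{vu}/\ell_{vu}$, preserving the mean. This adds at most $\ell_{vu}/(4n^2)$ to the second moment for each $u$. Hence $\sum_{u,g}g^2z_{vug}\le y_v/64+y_v/(4n)\le y_v$, and (4) holds.

Clearly $\sum_vy_v\le1$. By (14), the load of $u$ is at most $x_u/3+2x_u/3$. By (8), $c_vx_v\le96\kappa B\,\Sigma_v\cdot\beta_v$, and $96\kappa\le300\sqrt\Lambda/\lambda$. So (5) holds. ∎

### Proof of Lemma 10

Let $c$ be the common cost. We build new plans, starting from zero. Consider each $v$ with $x_v>0$. Her yield is positive, so $y_v>0$.

Write $\beta_v=\beta^{\rm s}+\beta^{\rm b}$, where $\beta^{\rm s}$ collects the weights with $|g|\le1/M$. By (4),
$$\|\beta^{\rm b}\|\le\sum_u|\beta^{\rm b}_u|\le M\sum_{u,g}g^2z_{vug}\le My_v.$$

*Case 1: $\Sigma_v\cdot\beta^{\rm s}\ge cx_v/(2B_0)$.* Give $v$ the plan with audit probability $5y_v$ and mass $z_{vug}/M^2$ on $(u,Mg)$ for each $|g|\le1/M$. Its mean vector is $\beta^{\rm s}/M$, and
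$$N(\beta^{\rm s}/M)\le(y_v+4My_v)/M\le5y_v.$$
Its second moment and panel masses are at most $y_v$, so it satisfies (4).

*Case 2: $\Sigma_v\cdot\beta^{\rm s}<cx_v/(2B_0)$.* Then $\Sigma_v\cdot\beta^{\rm b}>cx_v/(2B_0)$, so some $u\ne v$ has $y_v|\Sigma_{uv}|\ge cx_v/(2MB_0)$. Choose one and write $v\to u$. Give $v$ the plan with audit probability $4y_v$ and mass $y_v$ on $(u,\operatorname{sign}\Sigma_{uv})$. Give $u$ the same plan with the roles exchanged. Both satisfy (4), and together they place load $5y_v$ on each of $u$ and $v$.

Every plan created on behalf of $v$ has yield at least $cx_v/(2MB_0)$. Since costs are equal, at budget $8B_0/M$ it pays for a work probability of $4x_v/M^2\ge5y_v$ for its recipient. Add up the plans of each provider, and set
$$x''_u=\frac{4x_u}{M^2}+5\sum_{v\to u}y_v.$$
The incentive constraints in (5) then hold at budget $8B_0/M$. The load of $u$ is at most
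$$5y_u+\frac{x_u}{M^2}+5\sum_{v\to u}y_v\le x''_u.$$
The audit probabilities sum to at most $8$, and $x''_u\le9$. Dividing all variables by $9$ gives a solution with $x'_u\ge4x_u/(9M^2)\ge x_u/(3M^2)$. ∎
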